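\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\erm}{\varepsilon^{\mathrm{ERM}}}
\newcommand{\opt}{\varepsilon^{\mathrm{OPT}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{theorem}{Theorem}

\title{On the Shape of the Learning Surface in Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner sees $m$ examples from each of $n$ domains and selects a hypothesis class from a family $\HH$. Its worst-case error, as a function of $(n,m)$, is its learning surface. For finite families of VC classes, Alon, Hanneke, Moran and Shalit bounded the surface of meta-Empirical Risk Minimizers by $O(\frac1n+\frac{\log m}{m})$ and characterized its limits as one variable tends to infinity.

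We characterize this surface for every such family and all finite $n$ and $m$, up to a factor $O(\log\log n)$ that is unavoidable for the parameters involved. This yields a dichotomy that is tight up to constants. If the dual Helly number $m_\HH$ is finite, the surface is $\Theta(\frac1n+\frac{1}{m\,n^{1/\kappa}})$ for all $m\ge m_\HH$, where $\kappa$ is an ``anchored'' dual Helly number. Otherwise it is $\Theta(\frac1n+\frac{\log m}{m})$ for infinitely many $m$, even with $\exp(m^{0.99})$ domains. We then turn to arbitrary proper algorithms. We find the exact number of examples per domain at which vanishing error becomes possible, and we determine the minimax surface from that number on, up to constants. It is attained by a meta-ERM, which can succeed with two examples per domain where the worst meta-ERM needs unboundedly many.
\end{abstract}

\section{Introduction}
In supervised learning, data is a single resource, and the basic quantitative question is how fast the error falls as the sample grows. Meta-learning has two resources. Consider a provider that fits a spam filter to each of its users. It must first decide which class of filters to use, based on a few labeled messages from many users. It can recruit more users, or it can ask each user for more labels. To choose between these options, it needs to know how one resource trades against the other.

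We study this trade-off in the model of \citet{baxter}. The learner receives $m$ examples from each of $n$ randomly drawn domains. It outputs a class $\cH$ from a family $\HH$, and succeeds if $\cH$ contains a good hypothesis for a typical new domain.

\subsection{Meta-learnability}
A meta-ERM outputs any class that fits each of the $n$ samples. \citet{ahms} proved a dichotomy for finite families of VC classes. If a parameter called the dual Helly number is finite, then that many examples per domain suffice for the error of every meta-ERM to vanish as $n\to\infty$. If it is infinite, no fixed number of examples suffices for the worst meta-ERM. They asked whether, with respect to the number of examples, meta-ERMs are optimal, and whether the best and the worst meta-ERM differ.

\subsection{Learning surface}
The dichotomy above concerns a limit, and limits do not determine the trade-off. Let $X$ be a set of $k\ge2$ points, and consider the two classes
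\[
\{\one_X\}\qquad\text{and}\qquad\{\one_{X\setminus\{x\}}:x\in X\}.
\]
If the instance space is $X$, our results show that the worst meta-ERM has error $\Theta(\frac1n+\frac1m n^{-1/(k-1)})$ for $m\ge k$. Now add to the instance space one point on which every hypothesis is $0$. The limit as $n\to\infty$ is unchanged for every $m$, but the error becomes $\Theta(\frac1n+\frac1m n^{-1/k})$.

The reason is that a hard domain puts almost all of its mass on one example, which we call an anchor. The rate is governed by the number of further, rare examples that must appear together to expose a wrong class. We show that this mechanism describes the surface of every finite family of VC classes.

\section{Problem setup}
\subsection{Meta-learning and the PAC model}
A domain is a distribution $D$ over examples $z=(x,y)\in\mathcal X\times\{0,1\}$, and a meta-distribution $Q$ is a distribution over domains. For a nonempty class $\cH\subseteq\{0,1\}^{\mathcal X}$, put
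\[
L_D(\cH)=\inf_{h\in\cH}\Pr_{(x,y)\sim D}(h(x)\ne y),\qquad L_Q(\cH)=\E_{D\sim Q}L_D(\cH).
\]
A \underline{finite VC family} $\HH$ is a finite set of classes, each of VC dimension at most some $d\ge1$. We call $Q$ \underline{realizable} if $L_Q(\cH)=0$ for some $\cH\in\HH$. We make the usual measurability assumptions, which hold automatically when $\mathcal X$ is countable.

A class \underline{realizes} a finite set of examples if one of its hypotheses agrees with all of them. Otherwise the set \underline{refutes} the class. The training set $\mathbf S=(S_1,\dots,S_n)\sim Q^{(n,m)}$ is obtained by drawing $D_i\sim Q$ and $S_i\sim D_i^m$, independently for each $i$. A class is \underline{consistent} if no $S_i$ refutes it. An algorithm is \underline{proper} if its output lies in $\HH$, and it is a \underline{meta-ERM} if its output is also consistent.

As in \citet{ahms}, we call $\HH$ \underline{non-trivial} if two conditions hold. First, some example is realized by two of its classes. Second, for all distinct $\cH,\cH'\in\HH$ there is a $Q$ with $L_Q(\cH')=0<L_Q(\cH)$.

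\subsection{Learning surface}
\begin{definition}[Learning surfaces]
The \underline{ERM surface} and the \underline{optimal surface} of $\HH$ are
\[
\erm(n,m)=\sup_{Q}\E_{\mathbf S}\ \max_{\cH\in\HH\text{ consistent}}L_Q(\cH),
\qquad
\opt(n,m)=\inf_{\mathcal A}\sup_{Q}\E\, L_Q(\mathcal A(\mathbf S)).
\]
Here $Q$ is realizable, $\mathbf S\sim Q^{(n,m)}$, and $\mathcal A$ ranges over randomized proper algorithms.
\end{definition}

Constants hidden by $O_\HH$, $\Omega_\HH$ and $\Theta_\HH$ depend on $\HH$ but on neither $n$ nor $m$. We use the conventions $\sup\emptyset=0$ and $\min\emptyset=\infty$.

\subsection{Main results}
\begin{definition}[Witness sizes]
For a finite set $S$ of examples and an \underline{anchor} $z\in S$, let
\begin{align*}
\tau_\cH(S)&=\min\{|W|:W\subseteq S,\ W\text{ refutes }\cH\},\\
\tau_\cH(S\mid z)&=\min\{|W|:W\subseteq S,\ W\cup\{z\}\text{ refutes }\cH\}.
\end{align*}
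\end{definition}

\begin{definition}[Anchored dual Helly number]
A \underline{hard pair} consists of a class $\cH\in\HH$ and a finitely supported domain $D$ whose support $S_D$ refutes $\cH$ but is realized by some class in $\HH$. With suprema over all hard pairs $(\cH,D)$ and all $z\in S_D$, define
\begin{align*}
m_\HH&=\sup\tau_\cH(S_D), &
\eps_\HH(m)&=\sup\{L_D(\cH):\tau_\cH(S_D)>m\},\\
\kappa_\HH&=\sup\tau_\cH(S_D\mid z), &
\alpha_\HH(k)&=\sup\{L_D(\cH):\tau_\cH(S_D\mid z)\ge k\}.
\end{align*}
We call $\kappa_\HH$ the \underline{anchored dual Helly number} of $\HH$.
\end{definition}

The first row contains the dual Helly number $m_\HH(0)$ and the optimal error function of \citet{ahms}, with samples read as finite multisets. They proved that $\lim_{n\to\infty}\erm(n,m)=\eps_\HH(m)$. An anchor lowers a witness size by at most one, so
\[
\kappa_\HH\le m_\HH\le\kappa_\HH+1,\qquad \eps_\HH(k)\le\alpha_\HH(k)\le\eps_\HH(k-1).
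\]

\begin{theorem}[The ERM surface]\label{thm:surface}
Let $\HH$ be a non-trivial finite VC family. For $t\ge1$, put
\[
\Phi_t(n,m)=\frac1n+\eps_\HH(m)+\max_{1\le k\le m}\min\left\{\alpha_\HH(k),\ \frac{\ln(2+k/t)}{m\,n^{1/k}}\right\}.
\]
There are $c,C>0$, depending only on $\HH$, such that for all $n,m\ge1$,
\[
c\,\Phi_{\ln(4n)}(n,m)\ \le\ \erm(n,m)\ \le\ C\,\Phi_1(n,m).
\]
\end{theorem}

Since $\Phi_1\le(1+\log_2t)\Phi_t$, the two sides are always within a factor $O(\log\log n)$. Theorem~\ref{thm:gap} shows that no formula based on the orders of magnitude of $\eps_\HH$ and $\alpha_\HH$ can avoid this factor. The upper bound and the two limits of \citet{ahms} follow from Theorem~\ref{thm:surface} up to constants. Their dichotomy takes the following sharp form. Here and below, a term $1/(m\,n^{1/\kappa})$ is omitted if $\kappa=0$.

\begin{theorem}[Dichotomy for the surface]\label{thm:dichotomy}
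Let $\HH$ be a non-trivial finite VC family.
\begin{enumerate}
\item If $m_\HH<\infty$, then $\erm(n,m)=\Theta_\HH(1)$ for $m<m_\HH$, and
\[
\erm(n,m)=\Theta_\HH\left(\frac1n+\frac1{m\,n^{1/\kappa_\HH}}\right)\qquad\text{for all }n\ge1,\ m\ge m_\HH.
\]
\item If $m_\HH=\infty$, then for every $\delta\in(0,1)$ there are infinitely many $m$ for which
\[
\erm(n,m)=\Theta_{\HH,\delta}\left(\frac1n+\frac{\log m}{m}\right)\qquad\text{for all }n\le\exp(m^{1-\delta}).
\]
\end{enumerate}
\end{theorem}

In the first case, the theorem of \citet{ahms} says that the error tends to zero, and we obtain its rate in both variables. In the second case, they proved a lower bound of order $1/m$ for infinitely many $m$, against an upper bound of order $\log m/m$. We find that the logarithm is present for \emph{every} such family, unless the number of domains is nearly exponential in $m$.

A general algorithm may choose carefully among the classes that remain consistent. The next definition measures how well this can be done.

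\begin{definition}[Selection numbers]
For nonempty $\bA\subseteq\HH$, let $\tau_\bA(S)=\min_{\cH'\in\bA}\tau_{\cH'}(S)$ and $\tau_\bA(S\mid z)=\min_{\cH'\in\bA}\tau_{\cH'}(S\mid z)$. Let $\cS(\bA,\cH)$ consist of the finite sets that refute $\cH$ and are realized by some class in $\bA$. The \underline{selection numbers} of $\HH$ are
\[
m^*_\HH=\max_{\bA}\min_{\cH\in\HH}\ \sup_{S\in\cS(\bA,\cH)}\tau_\bA(S),
\qquad
\kappa^*_\HH=\max_{\bA}\min_{\cH\in\HH}\ \sup_{S\in\cS(\bA,\cH),\,z\in S}\tau_\bA(S\mid z).
\]
\end{definition}

As before, $\kappa^*_\HH\le m^*_\HH\le\kappa^*_\HH+1$. Taking $\cH\in\bA$ shows that $m^*_\HH\le m_\HH$ and $\kappa^*_\HH\le\kappa_\HH$.

\begin{theorem}[The optimal surface]\label{thm:optimal}
Let $\HH$ be a non-trivial finite VC family.
\begin{enumerate}
\item If $m<m^*_\HH$, then $\inf_n\opt(n,m)>0$.
\item For all $n\ge1$ and $m\ge m^*_\HH$,
\[
\opt(n,m)=\Theta_\HH\left(\frac1n+\frac1{m\,n^{1/\kappa^*_\HH}}\right).
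\]
This rate is attained by a deterministic meta-ERM whose output depends only on the set of consistent classes.
\end{enumerate}
\end{theorem}

Thus, whenever a proper algorithm can reach vanishing error with a fixed $m$, some meta-ERM is minimax optimal up to constants.

The best and the worst meta-ERM can be far apart. Split $\mathcal X$ into blocks $X_2,X_3,\dots$ with $|X_i|=i$, and take
\[
\cH_1=\{\one_{X_i}:i\ge2\},\qquad \cH_2=\{\one_{X_i\setminus\{x\}}:i\ge2,\ x\in X_i\}.
\]
A set realized by $\cH_1$ refutes $\cH_2$ exactly when it contains a whole block labeled $1$. So $\alpha_\HH(k)\ge1/(k+1)$ for all $k$. A set realized by $\cH_2$ refutes $\cH_1$ exactly when it contains two oppositely labeled points of one block, and an anchor from another block replaces neither of them. So $m^*_\HH=\kappa^*_\HH=2$. For $m\ge2$, Theorem~\ref{thm:surface} (with $k\approx m/\ln m$) and Theorem~\ref{thm:optimal} give
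\[
\erm(n,m)=\Theta\Big(\frac1n+\frac{\log m}m\Big)\ \text{ for }n\le e^{\sqrt m},
\qquad
\opt(n,m)=\Theta\Big(\frac1n+\frac1{m\sqrt n}\Big)\ \text{ for all }n.
\]

\section{Related work}
The dual Helly number was studied in PAC learning by \citet{bhmz}. They showed that a finite value lets a proper learner avoid the factor $\log(1/\eps)$, at a cost polynomial in that value. They also proved a coupon-collector lower bound on minimal non-realizable sets. Our ERM lower bound is a large-deviation version of that argument, combined with the heavy point of \citet{ehkv}. \citet{es} test feasibility of LP-type problems of bounded dimension with $O(1/\eps)$ samples. Our sampling lemmas are in the same spirit, but they assume no LP-type structure and they control the exact size of the witness.

Several of our tools come from elsewhere. The upper bound in Theorem~\ref{thm:optimal} uses the expectation-threshold theorem of \citet{pp}, together with repeated random thinning reminiscent of \citet{var}. The matching lower bound uses moment matching, a standard method in statistics; see, for example, \citet{wy}. The random set system in Theorem~\ref{thm:gap} is of the kind used by \citet{kpw} for $\eps$-nets.

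The closest works are \citet{ahms}, whose setting and questions we take up, and \citet{abbssu}. The latter showed that if all non-realizable samples have witnesses of size at most $k$, then $k$ examples per domain suffice. For a fixed family, their bound on the number of domains is $O((\log(1/\eps)/\eps)^{k})$, and it also covers certain infinite families. For finite families and fixed $m\ge m_\HH$, Theorem~\ref{thm:dichotomy} replaces it by the tight bound $\Theta(\eps^{-\max\{1,\kappa_\HH\}})$, where $\kappa_\HH\le k$. The step from a large sample to a random subsample (Lemma~\ref{lem:subsample}) is theirs, and it also appears in \citet{ahms}.

\section{Analysis}
Fix $m$. Let $p_D(\bA)$ be the probability that $m$ draws from $D$ refute at least one class in $\bA$, and let $p_Q(\bA)=\E_{D\sim Q}p_D(\bA)$. We write $p_D(\cH)$ for $p_D(\{\cH\})$. A class is likely to remain consistent when $p_Q(\cH)$ is well below $1/n$, and unlikely to when it is well above. So the task is to compare this probability with the loss of the class.

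\subsection{Upper bound for meta-ERMs}
\begin{lemma}[Loss and refutation probability]\label{lem:upper}
Let $\HH$ be a finite VC family, and put
\[
\omega(p)=p+\eps_\HH(m)+\max_{1\le k\le m}\min\left\{\alpha_\HH(k),\ \frac{\ln(2+k)}m\,p^{1/k}\right\}.
\]
If $L_D(\cH^*)=0$ for some $\cH^*\in\HH$, then $L_D(\cH)\le C_d\,\omega(p_D(\cH))$ for every $\cH\in\HH$, where $C_d$ depends only on $d$.
\end{lemma}
\begin{proof}[Proof idea]
Suppose the loss is $\eps$ and witnesses at this scale have size $k$. By the minimax theorem, we find a part of $D$ of mass $O(k^2\eps)$ on which every hypothesis still errs with mass $\Omega_d(\eps)$. The VC bound, applied inside this part, finds a witness among $O_d(\log(2+k)/\eps)$ draws. We then pass to a subsample of size $m$. Treating the first example as an anchor gives the correct exponent.
\end{proof}
Appendix~\ref{app:upper} contains the proof and derives the upper bound of Theorem~\ref{thm:surface}.

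\subsection{Lower bound for meta-ERMs}
\begin{lemma}[Hiding a witness]\label{lem:lower}
Let $(\cH,D_0)$ be a hard pair, and let $z\in S_{D_0}$ satisfy $\tau_\cH(S_{D_0}\mid z)=k\ge1$. For a universal $c>0$ and all $n,m\ge1$,
\[
\erm(n,m)\ge c\min\left\{L_{D_0}(\cH),\ \frac{\ln(2+k/\ln(4n))}{m\,n^{1/k}}\right\}.
\]
\end{lemma}
\begin{proof}[Proof idea]
Put most of the mass on $z$. Spread the rest by an optimal strategy in the game where one player picks an example and the other picks a hypothesis that agrees with $z$. A refutation needs $k$ rare examples, which gives the factor $n^{-1/k}$. When $k$ is much larger than $\ln n$, the other player's optimal strategy supplies many hypotheses, of which each example eliminates only a small fraction. This gives the logarithm.
\end{proof}
Appendix~\ref{app:lower} contains the proof and completes Theorems~\ref{thm:surface} and~\ref{thm:dichotomy}.

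\subsection{Optimal proper algorithms}
Our algorithm computes the set $\bA$ of consistent classes and outputs a minimizer $\cH$ from the definition of the selection numbers. A set that refutes $\cH$ then contains a small witness against some member of $\bA$. That member need not be $\cH$, so we need a second sampling lemma. A \underline{transversal} of a set system is a set that meets all of its members.

\begin{lemma}[Sampling arbitrary witnesses]\label{lem:witness}
Let $D$ be a distribution with finite support $U$. Let $\cR$ be a set system on $U$ of VC dimension at most $d$, with $D(R)\ge\eps$ for all $R\in\cR$, where $0<\eps\le1$. Let $\cE$ be a family of nonempty subsets of $U$ of size at most $k$, such that every transversal of $\cR$ contains a member of $\cE$. Then $O_{d,k}(1/\eps)$ draws from $D$ contain a member of $\cE$ with probability at least $1/4$.
\end{lemma}
\begin{proof}[Proof idea]
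By the Park--Pham theorem, it suffices to bound expected numbers of witnesses. If there are few witnesses, we may discard all points outside them. This leaves so few members of $\cR$ that random thinning preserves their sizes almost exactly. We iterate, and the total loss is a constant factor.
\end{proof}
Appendix~\ref{app:optupper} proves the lemma and the upper bound of Theorem~\ref{thm:optimal}. For the lower bound, we imitate a domain that is bad for $\cH$ by a signed mixture of domains realized by every class in $\bA$. The details are in Appendix~\ref{app:optlower}.

\subsection{Necessity of the remaining factor}
\begin{theorem}\label{thm:gap}
There are non-trivial VC families $\HH$ and $\HH'$, with two classes each, such that $\eps_\HH=\Theta(\eps_{\HH'})$ and $\alpha_\HH=\Theta(\alpha_{\HH'})$, but whose ERM surfaces differ by a factor $\Omega(\log\log n_i)$ along a sequence $(n_i,m_i)$ with $n_i\to\infty$.
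\end{theorem}
\begin{proof}[Proof idea]
In both families, refutation requires collecting many coupons, and these determine the orders of $\eps_\HH$ and $\alpha_\HH$. In $\HH'$ it also requires hitting a set system whose $\eps$-nets are large.
\end{proof}
The construction is in Appendix~\ref{app:gap}.

\section{Future work}
When $m^*_\HH=\infty$, Theorem~\ref{thm:optimal} shows that no fixed $m$ suffices, but it does not determine the optimal surface. It would also be interesting to find a combinatorial parameter, finer than $\eps_\HH$ and $\alpha_\HH$, that gives the ERM surface of every family up to constants.

We have not optimized the dependence on the family. Our upper bound grows as $\log|\HH|$ in Theorem~\ref{thm:surface}, but exponentially in $|\HH|$ in Theorem~\ref{thm:optimal}. Improving the latter would be a first step toward selection numbers for infinite families.

\appendix
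\section{Appendix}

\subsection{Preliminaries}
The \underline{error set} of a hypothesis on a finite set $U$ of examples consists of the examples in $U$ that it mislabels. The error sets of $\cH$ form a set system of VC dimension at most $d$, and a subset of $U$ refutes $\cH$ exactly when it is a transversal of this system. Likewise, $W\cup\{z\}$ refutes $\cH$ exactly when $W$ is a transversal of the error sets that do not contain $z$.

Besides standard inequalities and the minimax theorem, we use two published results.

\begin{fact}[Relative VC bound; see \citealp{lls}]\label{fact:vc}
There is a universal $C_0\ge1$ with the following property. Let $\cR$ have VC dimension at most $d$, let $\mu$ be a distribution, and let $\gamma,\delta\in(0,1]$. Let $\hat\mu$ be the empirical distribution of $t\ge\frac{C_0}\gamma(d\ln\frac2\gamma+\ln\frac1\delta)$ draws from $\mu$. With probability at least $1-\delta$, every $R\in\cR$ with $\mu(R)\ge\gamma$ has $\hat\mu(R)\ge\gamma/2$.
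\end{fact}

A family $\cC$ \underline{covers} a family $\cF$ if every member of $\cF$ contains a member of $\cC$.

\begin{fact}[\citealp{pp}]\label{fact:pp}
There is a universal $K_0$ with the following property. Let $\cF\ne\emptyset,2^X$ be an upward-closed family of subsets of a finite set $X$, whose minimal members have size at most $k$. Suppose that $\sum_{W\in\cC}q^{|W|}>1/2$ for every cover $\cC$ of $\cF$, and that $\pi=K_0q\ln(2k)\le1$. Then the random set containing each point independently with probability $\pi$ lies in $\cF$ with probability at least $1/2$.
\end{fact}

\begin{lemma}[Subsampling]\label{lem:subsample}
Let $\cE$ be a family of sets of size at most $k$, where $k\ge1$. Let $q(t)$ be the probability that $t$ draws from $D$ contain a member of $\cE$. Suppose that $q(T)\ge1/4$ for some $T\le B/\eps$, where $0<\eps\le1$. Then for every $t\ge k$,
\[
\eps\le4q(t)+\frac{4eB}{t}\,q(t)^{1/k}.
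\]
\end{lemma}
\begin{proof}
If $t\ge T$, then $4q(t)\ge1$. Otherwise, a random $t$-subset of $T$ positions contains $k$ given positions with probability $\binom tk/\binom Tk\ge(t/(eT))^k$. Hence $q(t)\ge\frac14(t\eps/(eB))^k$.
\end{proof}

\begin{lemma}[Finite supports suffice]\label{lem:finite}
Let $\cH,\cH^*\in\HH$ and $\bA\subseteq\HH$, and let $g$ be continuous on $[0,1]$. If $L_D(\cH)\le g(p_D(\bA))$ holds for all finitely supported $D$ with $L_D(\cH^*)=0$, then it holds for all $D$ with $L_D(\cH^*)=0$.
\end{lemma}
\begin{proof}
Let $D_N$ be the empirical distribution of $N$ draws from $D$. The class $\cH^*$ has hypotheses of arbitrarily small error, so it realizes these draws almost surely. By uniform convergence, $L_{D_N}(\cH)\to L_D(\cH)$ in probability. The variable $p_{D_N}(\bA)$ has mean within $m^2/N$ of $p_D(\bA)$, and replacing one draw changes it by at most $m/N$. So it converges to $p_D(\bA)$ in probability, and the inequality passes to the limit.
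\end{proof}

Finally, a class $\cH$ is consistent with probability at most $e^{-np_Q(\cH)}$. A union bound gives
\begin{equation}\label{eq:survive}
\E_{\mathbf S}\ \max_{\cH\text{ consistent}}np_Q(\cH)\le\int_0^\infty\min\{1,|\HH|e^{-u}\}\,du=1+\ln|\HH|.
\end{equation}

\subsection{Upper bound for meta-ERMs}\label{app:upper}
\begin{lemma}[Localization]\label{lem:local}
Let $D$ have finite support $U$. Let $\cR$ be a nonempty set system on $U$ of VC dimension at most $d$, with $D(R)\ge\eps>0$ for all $R\in\cR$. Assume that whenever a distribution on $U$ gives every $R\in\cR$ mass at least $\eps/8$, its support contains a transversal of size at most $k$. Then $O_d(\ln(2+k)/\eps)$ draws from $D$ contain a transversal of size at most $k$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Put $K=(k+1)^2\ge4$ and $\beta=\min\{1,K\eps\}$. Let $\mathcal N$ be the compact convex set of distributions $\nu$ on $U$ with $\beta\nu\le D$ pointwise, and let
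\[
\gamma=\max_{\nu\in\mathcal N}\min_{R\in\cR}\nu(R).
\]
Since $D\in\mathcal N$, we have $\gamma\ge\eps$.

\underline{Step 1}: we show that $\gamma\ge1/(28C_0dK)$. We may assume $\gamma<1/K$, so that $\beta=K\eps$. By the minimax theorem, there is a distribution $P$ on $\cR$ such that $f(u)=\Pr_{R\sim P}(u\in R)$ satisfies $\E_\nu f\le\gamma$ for all $\nu\in\mathcal N$. Let $A=\{u:f(u)\ge1/K\}$. If $D(A)\ge\beta$, then $D(\cdot\mid A)\in\mathcal N$, which forces $\gamma\ge1/K$. Hence $D(A)<\beta$, and some $\mu\in\mathcal N$ equals $D/\beta$ on $A$.

Draw $t=\lceil6C_0dK\ln K\rceil$ points from $\mu$. By Fact~\ref{fact:vc}, with probability at least $1-1/K$, every $R$ with $\mu(R)\ge1/(2K)$ has $\hat\mu(R)\ge1/(4K)$. On this event, consider the measure
\[
\beta\hat\mu+D|_{U\setminus A}.
\]
Its total mass is at most $2$. It gives every $R\in\cR$ mass at least $\eps/4$, because either $D(R\setminus A)\ge\eps/2$ or $\mu(R)\ge D(R\cap A)/\beta\ge1/(2K)$. By assumption, its support contains a transversal $W$ with $|W|\le k$.

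Every $R$ missed by the draws contains a point of $W\setminus A$. So, on the same event, the sets missed by the draws have $P$-mass at most $k/K$. Taking expectations and using Jensen's inequality,
\[
K^{-1/2}=\frac{k+1}K\ \ge\ \E_{R\sim P}(1-\mu(R))^t\ \ge\ (1-\gamma)^t\ \ge\ e^{-2\gamma t}.
\]
Therefore $\gamma\ge\ln K/(4t)\ge1/(28C_0dK)$.

\underline{Step 2}: we sample from a maximizer $\nu$. For either value of $\beta$, we now have $\beta\gamma\ge\eps/(28C_0d)$. Let $t'=\lceil\frac{C_0}\gamma(d\ln\frac2\gamma+\ln4)\rceil$. With probability at least $3/4$, the empirical distribution of $t'$ draws from $\nu$ gives every $R$ mass at least $\gamma/2\ge\eps/8$. Its support then contains a transversal of size at most $k$.

The distribution $D$ is a mixture in which $\nu$ has weight $\beta$. By Markov's inequality for the waiting time, $T=\lceil4t'/\beta\rceil$ draws from $D$ include $t'$ draws from $\nu$ with probability at least $3/4$. Finally, $T=O(d\ln(2/\gamma)/(\beta\gamma))=O_d(\ln(2+k)/\eps)$.
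\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
By Lemma~\ref{lem:finite}, assume that $D$ has finite support $U$. Write $\eps=L_D(\cH)$ and $p=p_D(\cH)$. We may assume that $\eps>16\eps_\HH(m)$ and $p<1$.

Consider the distributions $D'$ on $U$ with $L_{D'}(\cH)\ge\eps/16$. Each forms a hard pair with $\cH$, and each has $\tau_\cH(S_{D'})\le m$. Let $k$ be the largest value of $\tau_\cH(S_{D'}\mid z)$ over these $D'$ and all $z\in S_{D'}$. Then $k\le m$. Also $k\ge1$, since otherwise every $z\in U$ would refute $\cH$ and $p$ would be $1$. By the definition of $\alpha_\HH$,
\begin{equation}\label{eq:alpha}
\eps\le16\,\alpha_\HH(k).
\end{equation}

\underline{Case 1}: $k=m$. The error sets of $\cH$ on $U$ satisfy the assumptions of Lemma~\ref{lem:local}. We apply that lemma, and then Lemma~\ref{lem:subsample} with $t=m$.

\underline{Case 2}: $k<m$. Choose $z\in U$ such that the probability of refutation, given that the first draw is $z$, is at most $p$. Let $\cR$ consist of the error sets that do not contain $z$. It is nonempty because $p<1$. If $D'$ gives each member of $\cR$ mass at least $\eps/8$, then $\cH$ has loss at least $\eps/16$ on $(D'+\delta_z)/2$. By the choice of $k$, the support of $D'$ then contains a transversal of $\cR$ of size at most $k$. We apply Lemma~\ref{lem:local} to $\cR$, and then Lemma~\ref{lem:subsample} to the remaining $t=m-1\ge\max\{k,m/2\}$ draws.

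In both cases $q(t)\le p$, so $\eps\le4p+O_d(\ln(2+k)\,p^{1/k}/m)$. Together with \eqref{eq:alpha}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:surface}]
The function $\omega$ is nondecreasing, and $\omega(ap)\le a\,\omega(p)$ for $a\ge1$. Hence
\[
\omega(p)\le(1+np)\,\omega(1/n)=(1+np)\,\Phi_1(n,m).
\]
For realizable $Q$, averaging Lemma~\ref{lem:upper} over $D\sim Q$ gives $L_Q(\cH)\le C_d(1+np_Q(\cH))\Phi_1(n,m)$. By \eqref{eq:survive}, $\erm(n,m)\le C_d(2+\ln|\HH|)\,\Phi_1(n,m)$.
\end{proof}

\subsection{Lower bound for meta-ERMs}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $S=S_{D_0}$, and let $\cR$ consist of the error sets of $\cH$ on $S$ that do not contain $z$. It is nonempty, and its smallest transversal has size $k$. Let $v=\max_\mu\min_{R\in\cR}\mu(R)$, where $\mu$ ranges over distributions on $S$, and fix a maximizer $\mu$. Comparing with $D_0$, and with the uniform distribution on a smallest transversal, gives
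\[
v\ge L_{D_0}(\cH),\qquad v\ge1/k.
\]
By the minimax theorem, some distribution $P$ on $\cR$ has $\Pr_{R\sim P}(u\in R)\le v$ for all $u\in S$. Put
\[
\ell=\ln(4n),\quad y=\ln\frac k\ell,\quad
\lambda=\max\Big\{\frac1{2e\,n^{1/k}},\frac y{8e^2}\Big\},\quad
\eps=\min\Big\{\frac v2,\frac\lambda m\Big\}.
\]
Since $\ln(2+k/\ell)\le\ln3+\max\{0,y\}$, we have $\lambda=\Omega(n^{-1/k}\ln(2+k/\ell))$. So it suffices to prove that $\erm(n,m)\ge\eps/2$.

Let $D=(1-\eps/v)\delta_z+(\eps/v)\mu$. A hypothesis that errs on $z$ has error at least $1/2$, and every other hypothesis in $\cH$ has error at least $\eps$. Thus $L_D(\cH)\ge\eps$. We will show that $p_D(\cH)\le1/(2n)$. Under the realizable meta-distribution $\delta_D$, the class $\cH$ is then consistent with probability at least $1/2$, as required.

Let $N$ count the draws, out of $m$, that come from the component $\mu$. The sample refutes $\cH$ only if these draws form a transversal of $\cR$. For every $j\ge1$,
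\begin{equation}\label{eq:tail}
\Pr(N\ge j)\le\binom mj\Big(\frac\eps v\Big)^j\le\Big(\frac{e\lambda}{vj}\Big)^j.
\end{equation}

\underline{Case 1}: $\lambda=1/(2e\,n^{1/k})$. Then $p_D(\cH)\le\Pr(N\ge k)\le(e\lambda)^k\le1/(2n)$.

\underline{Case 2}: $\lambda=y/(8e^2)$. Here $y>0$, so $k>\ell$. Let $j=\max\{k,\lceil y/(8v)\rceil\}$. By \eqref{eq:tail}, $\Pr(N\ge j)\le e^{-j}\le1/(4n)$. It remains to show that $t=j-1$ draws from $\mu$ form a transversal with probability at most $1/(4n)$.

If $j=k$, this probability is zero. Otherwise $k\le t<y/(8v)$, so $v<y/(8k)\le1/8$ and $tv^2\le y^2/(64k)$. Let $Z$ be the $P$-mass of the sets missed by the $t$ draws. Since $\E_{R\sim P}\mu(R)\le v$, Jensen's inequality gives
\[
\E Z\ge(1-v)^t\ge e^{-2vt}\ge e^{-y/4}.
\]
Replacing one draw changes $Z$ by at most $v$. By McDiarmid's inequality and the identity $k=\ell e^y$,
\[
\Pr(Z=0)\le\exp\Big(-\frac{2e^{-y/2}}{tv^2}\Big)\le\exp\Big(-\frac{128\,\ell\,e^{y/2}}{y^2}\Big)\le e^{-\ell}=\frac1{4n}.
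\]
The last inequality uses $e^{y/2}\ge y^2/8$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:surface}]
We treat the three terms separately. First, $\erm\ge\opt=\Omega_\HH(1/n)$. This is due to \citet{ahms}, and we include the short proof in Appendix~\ref{app:optlower}. Second, if a hard pair has $\tau_\cH(S_D)>m$, then $\cH$ is always consistent under $\delta_D$. So $\erm(n,m)\ge\eps_\HH(m)$. The third term follows from Lemma~\ref{lem:lower} by taking a supremum over hard pairs, because $n^{-1/k}\ln(2+k/\ln(4n))$ increases with $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that $m_\HH<\infty$. For each of the finitely many $m<m_\HH$, we have $\eps_\HH(m)>0$. For $m\ge m_\HH$, we have $\eps_\HH(m)=0$ and $m\ge\kappa_\HH$. Moreover, $\alpha_\HH(k)$ is a positive constant for $1\le k\le\kappa_\HH$ and is zero for larger $k$. So both sides of Theorem~\ref{thm:surface} have the stated order.

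Suppose that $m_\HH=\infty$. For arbitrarily large $j$, some set of size $j$ is realized by a class in $\HH$ and is a minimal refuting set for another class. The uniform distribution on it shows that $\alpha_\HH(j-1)\ge1/j$. Take $k=j-1$ and $m=\lceil j\ln j\rceil$. If $j$ is large and $n\le\exp(m^{1-\delta})$, then $n^{1/k}\le e$ and $k/\ln(4n)\ge m^{\delta/2}$. The third term of $\Phi_{\ln(4n)}$ is therefore $\Omega(\delta\log m/m)$. Conversely, Fact~\ref{fact:vc} gives $\eps_\HH(m)=O_d(\log m/m)$, and so $\Phi_1=O_d(1/n+\log m/m)$.
\end{proof}

\subsection{Upper bound for the optimal surface}\label{app:optupper}
\begin{lemma}[Thinning]\label{lem:thin}
For all $d,k\ge1$ there is a $\Lambda\ge1$ with the following property. Let $\cR$ be a set system of VC dimension at most $d$ on a finite set $X$, whose members have size at least a real number $s\ge1$. Let $\cC$ be a family of subsets of $X$ of size at most $k$ that covers the transversals of $\cR$. Then $\sum_{W\in\cC}(\Lambda/s)^{|W|}\ge1$.
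\end{lemma}
\begin{proof}
Fix a sufficiently large $s_0=s_0(d,k)\ge4$. Define $\Lambda(s)=s_0$ for $s\le s_0$, and $\Lambda(s)=(1+s^{-1/8})^2\Lambda(\sqrt s)$ for $s>s_0$. Then
\[
\Lambda(s)\le\Lambda:=s_0\prod_{i\ge0}\big(1+s_0^{-2^i/8}\big)^2<\infty.
\]
We prove the inequality with $\Lambda(s)$ in place of $\Lambda$, by induction on the number of square roots needed to bring $s$ down to at most $s_0$. We may assume that $\emptyset\notin\cC$. Since $X$ is a transversal, $\cC$ is nonempty, which settles the case $s\le s_0$.

Let $s>s_0$. Each term of the sum is at least $s^{-k}$, so we may assume that $|\cC|<s^k$. Then $Y=\bigcup_{W\in\cC}W$ has at most $ks^k$ points. Let $\cR_Y=\{R\in\cR:R\subseteq Y\}$. If $V\subseteq Y$ is a transversal of $\cR_Y$, then $V\cup(X\setminus Y)$ is a transversal of $\cR$, and so $V$ contains a member of $\cC$. By the Sauer--Shelah lemma, $|\cR_Y|\le(ks^k+1)^d$.

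Put $\eta=s^{-1/8}$. Form $Y'$ by keeping each point of $Y$ independently with probability $(1+\eta)/\sqrt s$. By Chernoff's bound, all members of $\cR_Y$ keep at least $\sqrt s$ points with probability at least
\[
1-(ks^k+1)^d\exp(-s^{1/4}/4)\ \ge\ \frac1{1+\eta},
\]
where the inequality holds because $s_0$ is large. On this event, the induction hypothesis applies to the traces of $\cR_Y$ on $Y'$ and the members of $\cC$ contained in $Y'$. Taking expectations gives
\[
\sum_{W\in\cC}\left(\frac{1+\eta}{\sqrt s}\cdot\frac{\Lambda(\sqrt s)}{\sqrt s}\right)^{|W|}\ge\frac1{1+\eta}.
\]
Multiplying the base by $1+\eta$ turns it into $\Lambda(s)/s$ and multiplies each term by at least $1+\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Draw $u_1,\dots,u_N$ from $D$. For large $N$, with probability at least $7/8$, each index set $\{i:u_i\in R\}$ with $R\in\cR$ has size at least $s=\eps N/2$. Fix such a sequence. These index sets form a system of VC dimension at most $d$.

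Let $\cF$ consist of the sets $I\subseteq[N]$ for which $\{u_i:i\in I\}$ contains a member of $\cE$. It contains every transversal of the index sets, it does not contain $\emptyset$, and its minimal members have size at most $k$. A cover of $\cF$ remains a cover after its members of size above $k$ are deleted. By Lemma~\ref{lem:thin}, the assumption of Fact~\ref{fact:pp} therefore holds with $q=\Lambda/s$, for $N$ large.

So a random set $I$ of density $K_0\Lambda\ln(2k)/s$ lies in $\cF$ with probability at least $1/2$. Its expected size is $B/\eps$, where $B=2K_0\Lambda\ln(2k)$. Hence $|I|$ exceeds $T=\lceil8B/\eps\rceil$ with probability at most $1/8$. Since $I$ is chosen independently of the sequence, $T$ draws from $D$ contain a member of $\cE$ with probability at least $\frac78\cdot\frac12-\frac18\ge\frac14$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:optimal}]
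Write $k=\kappa^*_\HH$. For each nonempty $\bA\subseteq\HH$, choose a class $\sigma(\bA)$ as follows. If $m^*_\HH=k$, take a minimizer in the definition of $m^*_\HH$. If $m^*_\HH=k+1$, take a minimizer in the definition of $\kappa^*_\HH$. The algorithm outputs $\sigma(\hat\bA)$, where $\hat\bA$ is the set of consistent classes.

Let $L_Q(\cH^*)=0$, so that $\cH^*\in\hat\bA$ almost surely. The algorithm is a meta-ERM. Indeed, a sample $S_i$ refuting $\sigma(\hat\bA)$ would belong to $\cS(\hat\bA,\sigma(\hat\bA))$. It refutes no class in $\hat\bA$, so its witness sizes with respect to $\hat\bA$ would be infinite, contrary to the choice of $\sigma$.

Fix $\bA\ni\cH^*$ and put $\cH=\sigma(\bA)$. We claim that whenever $L_D(\cH^*)=0$,
\begin{equation}\label{eq:select}
L_D(\cH)\le C_{d,k}\Big(p+\frac{p^{1/k}}m\Big),\qquad\text{where }p=p_D(\bA),
\end{equation}
with the second term omitted if $k=0$. By Lemma~\ref{lem:finite}, assume that $D$ has finite support $U$. Assume also that $\eps=L_D(\cH)>0$.

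\underline{Case 1}: $m^*_\HH=k$. Let $\cR$ consist of the error sets of $\cH$ on $U$. Let $\cE$ consist of the sets $W\subseteq U$ with $|W|\le k$ that refute some class in $\bA$. Put $t=m$.

\underline{Case 2}: $m^*_\HH=k+1$. Choose $z\in U$ such that, given that the first draw is $z$, some class in $\bA$ is refuted with probability at most $p$. Let $\cR$ consist of the error sets of $\cH$ that do not contain $z$. Let $\cE$ consist of the sets $W\subseteq U$ with $|W|\le k$ for which $W\cup\{z\}$ refutes some class in $\bA$. Put $t=m-1$.

In both cases $t\ge k$, and $t$ draws contain a member of $\cE$ with probability at most $p$. A transversal of $\cR$, with $z$ added in Case 2, refutes $\cH$ and is realized by $\cH^*$. By the choice of $\sigma$, every transversal therefore contains a member of $\cE$. In particular, $\cE$ is nonempty. If $\emptyset\in\cE$, then $p=1$ and \eqref{eq:select} holds. Otherwise $k\ge1$ and $t\ge m/2$, and \eqref{eq:select} follows from Lemmas~\ref{lem:witness} and~\ref{lem:subsample}.

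Let $r=1/n+1/(m\,n^{1/k})$. The right side of \eqref{eq:select} is at most $C_{d,k}(1+np)\,r$. Also $\Pr(\hat\bA=\bA)\le e^{-np_Q(\bA)}$. Hence
\[
\E L_Q(\sigma(\hat\bA))\le\sum_{\bA\ni\cH^*}e^{-np_Q(\bA)}\,C_{d,k}\big(1+np_Q(\bA)\big)\,r\le2^{|\HH|}C_{d,k}\,r.\qedhere
\]
\end{proof}

\subsection{Lower bound for the optimal surface}\label{app:optlower}
Let $M(Q)=\E_{D\sim Q}D^{\otimes m}$ be the law of the sample from one domain.

\begin{lemma}[Testing]\label{lem:test}
Let $Q_0$ be a meta-distribution. Suppose that for every $\cH\in\HH$ there is a realizable $Q_\cH$ with $L_{Q_\cH}(\cH)\ge\rho$ and $\|M(Q_\cH)-M(Q_0)\|_1\le1/(n|\HH|)$. Then $\opt(n,m)\ge\rho/(2|\HH|)$.
\end{lemma}
\begin{proof}
Under $Q_0$, a given proper algorithm outputs some $\cH$ with probability at least $1/|\HH|$. The laws of the training set under $Q_0$ and $Q_\cH$ are within total variation distance $1/(2|\HH|)$. So under $Q_\cH$ the algorithm outputs $\cH$ with probability at least $1/(2|\HH|)$.
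\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:optimal}]
\underline{The term $1/n$} \citep{ahms}. Let $z$ be realized by two classes, and let $Q_0$ always produce the domain $\delta_z$. For each $\cH$, choose a class $\cH'\ne\cH$ that realizes $z$, and a $Q'_\cH$ with $L_{Q'_\cH}(\cH')=0<L_{Q'_\cH}(\cH)$. Apply Lemma~\ref{lem:test} to $Q_\cH=(1-\pi)Q_0+\pi Q'_\cH$, where $\pi=1/(2n|\HH|)$. This gives $\opt(n,m)=\Omega_\HH(1/n)$ for every $m$.

\underline{A common construction}. For a finite set $V$ and an integer $r\ge0$, there are reals $c_W$ such that
\begin{equation}\label{eq:interp}
F(\one_V)=\sum_{W\subseteq V,\ |W|\le r}c_W\,F(\one_W)
\end{equation}
for every polynomial $F$ on $\mathbb R^V$ of degree at most $r$, with coefficients in any vector space. Indeed, $F$ agrees on $\{0,1\}^V$ with a multilinear polynomial of degree at most $r$. By M\"obius inversion, its coefficients are fixed linear combinations of the values $F(\one_W)$ with $|W|\le r$. Taking $F=1$ shows that $\sum_Wc_W=1$.

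In each of the two remaining parts, we choose a nonempty $\bA\subseteq\HH$ and, for every $\cH\in\HH$:
\begin{itemize}
\item a domain $D_\cH$ on which some class in $\bA$ has zero loss;
\item finitely many domains $D_{\cH,W}$ on which every class in $\bA$ has zero loss;
\item real weights $a_{\cH,W}$ with $\sum_Wa_{\cH,W}=1$.
\end{itemize}
Let $Q_0$ pick a pair $(\cH,W)$ uniformly and output $D_{\cH,W}$. Put
\[
Q_\cH=Q_0+\eta\Big(\delta_{D_\cH}-\sum_Wa_{\cH,W}\,\delta_{D_{\cH,W}}\Big).
\]
Here $\eta>0$ depends only on the list of weights. We take it so small that $Q_\cH-\eta\delta_{D_\cH}\ge0$ and $\eta(1+\sum_W|a_{\cH,W}|)\le1/(2|\HH|)$ for all $\cH$. Then each $Q_\cH$ is a realizable meta-distribution with $L_{Q_\cH}(\cH)\ge\eta L_{D_\cH}(\cH)$, and
\begin{equation}\label{eq:diff}
M(Q_\cH)-M(Q_0)=\eta\Big(D_\cH^{\otimes m}-\sum_Wa_{\cH,W}D_{\cH,W}^{\otimes m}\Big).
\end{equation}

\underline{The case $m<m^*_\HH$}. By definition, there are an $\bA$ and sets $S_\cH\in\cS(\bA,\cH)$ with $\tau_\bA(S_\cH)>m$ for all $\cH\in\HH$. Let $D_\cH$ be uniform on $S_\cH$. For $W\subseteq S_\cH$ with $1\le|W|\le m$, let $D_{\cH,W}$ be uniform on $W$.

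Apply \eqref{eq:interp} with $V=S_\cH$, $r=m$ and $F(\xi)=(\sum_{u\in V}\xi_u\delta_u)^{\otimes m}$. With $a_{\cH,W}=c_W(|W|/|S_\cH|)^m$, this gives
\[
D_\cH^{\otimes m}=\sum_Wa_{\cH,W}D_{\cH,W}^{\otimes m}.
\]
Comparing total masses shows that the weights sum to $1$. Thus \eqref{eq:diff} vanishes, while $L_{D_\cH}(\cH)\ge1/|S_\cH|$. Lemma~\ref{lem:test} gives a positive lower bound that does not depend on $n$.

\underline{The term $1/(m\,n^{1/k})$}, where $k=\kappa^*_\HH\ge1$. There are an $\bA$, sets $S_\cH\in\cS(\bA,\cH)$ and anchors $z_\cH\in S_\cH$ with $\tau_\bA(S_\cH\mid z_\cH)\ge k$ for all $\cH\in\HH$. Fix them independently of $n$ and $m$. Put
\[
s=\max_\cH|S_\cH|,\qquad\theta=\frac1{2s\,m\,n^{1/k}},\qquad V_\cH=S_\cH\setminus\{z_\cH\}.
\]
For $W\subseteq V_\cH$, let $\Delta_W=\sum_{u\in W}(\delta_u-\delta_{z_\cH})$, and define
\[
D_\cH=\delta_{z_\cH}+\theta\Delta_{V_\cH},\qquad
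D_{\cH,W}=\delta_{z_\cH}+\theta\Delta_W\quad\text{for }|W|\le k-1.
\]
Every class in $\bA$ realizes the support of each $D_{\cH,W}$. Every point of $S_\cH$ has mass at least $\theta$ under $D_\cH$, so $L_{D_\cH}(\cH)\ge\theta$. Let $a_{\cH,W}$ be the coefficients in \eqref{eq:interp} for $V=V_\cH$ and $r=k-1$. These weights, and hence $\eta$, depend only on $\HH$.

Expand $(\delta_{z_\cH}+\theta\Delta_W)^{\otimes m}$ in powers of $\theta$. The coefficient of $\theta^j$ is a polynomial of degree at most $j$ in $\one_W$. By \eqref{eq:interp}, the terms with $j<k$ cancel in \eqref{eq:diff}. Since $\|\Delta_W\|_1\le2s$, the remaining terms of each expansion have total norm at most
\[
\sum_{j\ge k}\binom mj(2s\theta)^j\le\sum_{j\ge k}\frac{n^{-j/k}}{j!}\le\frac2n.
\]
By the choice of $\eta$, the norm of \eqref{eq:diff} is at most $1/(n|\HH|)$. Lemma~\ref{lem:test} now gives $\opt(n,m)\ge\eta\theta/(2|\HH|)=\Omega_\HH(1/(m\,n^{1/k}))$.
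\end{proof}

\subsection{Necessity of the remaining factor}\label{app:gap}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $N_i=2^{2^i}$ and $w_i=\frac14\log_2N_i$, where $i$ ranges over all sufficiently large integers.

\underline{A random set system}. Write $N=N_i$ and $w=w_i$. Choose $N^2$ independent uniform $w$-subsets of an $N$-point set $Y_i$. Each lies in a given half of $Y_i$ with probability at least $4^{-w}=N^{-1/2}$. So some half contains none of them with probability at most $2^Ne^{-N^{3/2}}$. Two of them share five points with probability at most $N^4(w^2/N)^5$. Both bounds tend to zero. Fix a system in which any two sets share at most four points and every transversal has more than $N/2$ points.

\underline{The families}. Given set systems $(X_i,\cR_i)$ on disjoint finite blocks, consider the two classes
\[
\cH_1=\{\one_{X_i}\}_i,\qquad\cH_2=\{\one_{X_i\setminus R}:R\in\cR_i\}_i
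\]
on the union of the blocks. A finite set realized by $\cH_2$ that refutes $\cH_1$ has a witness of size two. A finite set labeled by $\one_{X_i}$ refutes $\cH_2$ exactly when its positive points form a transversal of $\cR_i$.

For $\HH'$, let $X_i$ consist of $Y_i$ and $N_i$ further points. Let $\cR_i$ consist of the system above and the singletons of the further points. Let $J_i\in[N_i,2N_i]$ be the largest size of an inclusion-minimal transversal of $\cR_i$. For $\HH$, let $X_i$ have $J_i$ points, and let $\cR_i$ consist of its singletons.

Both families are non-trivial, and their classes have VC dimension at most $6$. Indeed, seven points shattered by $\cH_2$ would lie in one block and would yield two members of $\cR_i$ that share five points.

In both families, a hard pair $(\cH_2,D)$ labeled by $\one_{X_i}$ has witness size at most $J_i$ and loss at most $1/N_i$. Conversely, take the uniform distribution on a minimal transversal of size $J_i$, labeled $1$, together with an anchor from another block, labeled $0$. Both of its witness sizes equal $J_i$, and its loss is at least $1/(J_i+1)$. So for $k\ge3$, in both families, $\eps(k-1)$ and $\alpha(k)$ are $\Theta(1/N_i)$, where $i$ is least with $J_i\ge k$. At the finitely many remaining arguments, these functions are positive.

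\underline{The surfaces}. Fix $i$, write $N=N_i$ and $w=w_i$, and take $m=Nw$ and $n=\lfloor e^{N/2}/2\rfloor$. Then $w=\Theta(\log\log n)$.

For $\HH'$, let $\theta=1/(2e^2N)$. Let $D$ be labeled by $\one_{X_i}$, with mass $\theta/w$ on each point of $Y_i$, mass $\theta$ on each further point of $X_i$, and the rest on one point of another block. Then $L_D(\cH_2)\ge\theta$. A refutation needs more than $N/2$ draws from $Y_i$, while the expected number is $N/(2e^2)$. As in \eqref{eq:tail}, $p_D(\cH_2)\le e^{-N/2}\le1/(2n)$. Hence the surface of $\HH'$ is at least $\theta/2=\Omega(w/m)$.

For $\HH$, we claim that there is a constant $C$ such that
\begin{equation}\label{eq:gap}
L_D(\cH)\le\frac Cm+Ce^{N/4}p_D(\cH)
\end{equation}
for both classes $\cH$ and every $D$ on which the other class has zero loss. By Lemma~\ref{lem:finite}, assume that $D$ has finite support. For $\cH_1$, the claim follows from Lemmas~\ref{lem:local} and~\ref{lem:subsample} with $k=2$.

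For $\cH_2$, let $D$ be labeled by $\one_{X_j}$, and suppose that $L_D(\cH_2)>C/m$. Every point of $X_j$ then has mass above $C/m$. This forces $j\le i$, because $N_{i+1}=N^2>m$. A Poisson number of draws with mean $m/2$ therefore covers $X_j$ with probability at least $(1-e^{-C/2})^{2N}\ge e^{-N/8}$, for $C$ large. That number exceeds $m$ with probability at most $e^{-m/6}$. So $p_D(\cH_2)\ge e^{-N/8}-e^{-m/6}\ge e^{-N/4}$, which proves \eqref{eq:gap}.

By \eqref{eq:gap} and \eqref{eq:survive}, the surface of $\HH$ is $O(1/m+e^{N/4}/n)=O(1/m)$. The ratio of the two surfaces is thus $\Omega(w)=\Omega(\log\log n)$.
\end{proof}

\end{document}
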